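# The Price of Exact Recoverability: $J$ Manifest Variables Are Worth $J\log J$ in Latent Mediation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent mediation models usually identify natural effects by restricting the covariance of the measurement noise, or by assuming that the $J$ measured variables determine the mediators exactly. We determine what can be learned without either assumption when the measured panel is sampled from a larger pool. Only the pool must determine the mediators, through diffuse weights of size $R$. No structure is imposed on the noise covariance, and the number of mediators is arbitrary. Treating the panel as exact then has worst-case bias of order $R^2/J$. We prove that the minimax error from $N$ subjects has exact order $N^{-1/2}+R^2/(J\log J)$, capped at one, for large pools and $J\le N^{1-\delta}$. Natural effects can therefore be estimated as if the mediators were observed once $J\log J\gg R^2\sqrt N$. When mediation is spread thinly over $P$ variables, consistent estimation is possible if and only if $P=o(J\log J)$.

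**Keywords:** latent mediators; measurement error; mediation analysis; minimax rate; unseen species

## 1. Introduction

Molecular studies of mediation measure a small part of the system that they aim to describe. The proteomic application of Poux-Médard et al. (2026), for example, uses 379 proteins, while the scientific question concerns processes involving the whole proteome. Their framework, LaMe, allows an unrestricted noise covariance. It identifies natural effects by assuming *exact recoverability*: the latent mediators are linear functions of the measured variables. The justification is a recovery error of order $1/J$, valid when each new variable brings non-redundant information.

However, the assumption cannot be tested, since every fitted model has a reparametrization that satisfies it. An error of order $1/J$ can also exceed the sampling error in a large cohort, and weak or redundant measurements make it larger. It is therefore important to know how much of this error any method can remove when the noise is arbitrarily correlated.

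We answer this question for panels sampled from a pool, through three contributions. First, we construct an estimator whose measurement error is of order $1/(J\log J)$, with no condition on the eigenvalues, sparsity or rank of the covariance matrix. Second, we prove a matching lower bound, which already holds with one latent mediator. Third, we deduce how many manifest variables are needed for root-$N$ inference, and how large a pool can be handled from a given panel.

## 2. Background

Let $X\in\mathbb R^I$ be the exposures, $Y\in\mathbb R^L$ the outcomes, $S\in\mathbb R^K$ the latent mediators and $M\in\mathbb R^P$ the pool of manifest variables. All are centered row vectors, and $W=[X,Y]$.

### 2.1 Latent mediation

**Structural equations.** The LaMe model is
$$
X=\varepsilon_x,\qquad S=X\beta^{(xs)}+\varepsilon_s,\qquad M=S\beta^{(sm)}+\varepsilon_m,\qquad Y=X\beta^{(xy)}+S\beta^{(sy)}+\varepsilon_y, \tag{1}
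$$
with four independent Gaussian noise vectors whose covariances may be singular.

**Natural effects.** Under sequential ignorability, $NDE=\beta^{(xy)}$ and $NIE=\beta^{(xs)}\beta^{(sy)}$ (Albert et al., 2016; Derkach et al., 2019). Their sum $TE$ is the coefficient in the regression of $Y$ on $X$.

### 2.2 Fixed panels

Derkach et al. (2019) take the noise covariance to be diagonal. Score-based methods (Chén et al., 2018) and LaMe instead make the mediators functions of the panel.

Factor methods let the panel grow. With pervasive loadings and bounded noise eigenvalues, Yadav et al. (2026) bound the identification error by a term that is at best of order $1/J$. This parallels the condition $\sqrt N/J\to0$ of Bai and Ng (2006). The leading bias can be corrected under further restrictions on the noise (Gonçalves and Perron, 2014). Lahiry et al. (2026) treat many weak mediators, all of which are observed. We replace these covariance and completeness assumptions by an assumption on how the panel is selected.

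### 2.3 Sampled variables

Regarding measured variables as a sample goes back at least to Guttman (1953). It underlies the analysis of omitted variables by Altonji et al. (2005) and Diegert et al. (2026).

A gain from $J$ to $J\log J$ is known in the unseen species problem (Good and Toulmin, 1956; Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019). That problem corresponds here to pools in which any two variables are identical or independent, and our lower bound adapts its moment-matching method. Its estimators count repeated species, which is no longer possible under general correlation.

Our upper bound uses the primal-dual iteration of Chambolle and Pock (2011), with a shrinkage step. It is related to the polynomial estimators of explained variance of Kong and Valiant (2018), who observe every variable.

## 3. Methods

Fix $I$, $L$, $\rho\in(0,1/2]$, $q\in(2,\infty]$ and $\delta\in(0,1)$. The constants $c,C$, and the threshold implicit in "$J$ large", depend only on these. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

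### 3.1 Assumptions

**Recoverability from the pool.** We assume $S=\mathbb E[S|M]$, where $M$ is the whole pool. All coordinates of $W$ and $M$ have variance at most one. Write
$$
W=P^{-1}Mb+e,\qquad e\perp M,\qquad \Gamma=\operatorname{Var}(e),
$$
and assume $\Gamma_{xx}\succeq\rho\,\mathrm{Id}$. Taking residuals given $M$ in the last equation of (1) gives $e_y=e_x\beta^{(xy)}+\varepsilon_y$. Hence
$$
NDE=\Gamma_{xx}^{-1}\Gamma_{xy},\qquad NIE=TE-NDE. \tag{2}
$$

**Diffuse weights.** For a given $R\ge1$, the matrix $b$ can be chosen so that every column satisfies
$$
\Big(P^{-1}\sum_{j=1}^P|b_{ja}|^q\Big)^{1/q}\le R. \tag{3}
$$
This condition does not depend on the parametrization of $S$. Bounded $R$ describes mediators that are averages over the pool, as with pervasive factors. The value $R=\sqrt P$ allows regression coefficients of size $P^{-1/2}$, as with many weak independent mediators. Let $\mathcal C_q(P,R)$ be the class of models satisfying these assumptions, with any $K$.

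**Random panel.** A subset $\mathcal A$ of $J$ indices is drawn uniformly. We then observe $N$ independent copies of $(W,M_{\mathcal A})$. The risk of an estimator is
$$
\mathbb E\big(\|\widehat{NDE}-NDE\|+\|\widehat{NIE}-NIE\|\big),
$$
where the expectation includes the choice of $\mathcal A$. Let $\mathcal R_q$ be the minimax risk over $\mathcal C_q(P,R)$.

### 3.2 Estimator

Reserve $N_0$ subjects for training, where $J/3\le N_0\le N/2$, and the others for evaluation. With absolute constants $c_0$ and $D$ chosen in Section 4.2, set
$$
m=\Big\lfloor\frac{J}{40\log J}\Big\rfloor,\qquad k=\lfloor c_0\delta\log J\rfloor,\qquad n=\Big\lfloor\frac{N_0}{8k}\Big\rfloor,
$$
$$
v^2=\frac{R^2}{m}+\frac{J^{(1+\delta)/2}}{N_0},\qquad \tau_i=D^i\,v\,J^{-\delta/4}.
$$

**Step 1: indices.** Convert the panel into $J$ independent uniform indices as follows. If $d$ distinct indices have been used, repeat one of them at random with probability $d/P$. Otherwise take a random unused member of $\mathcal A$. The first $J_1=\lfloor J/4\rfloor$ indices form the *pilot*. From the rest, form $2k$ disjoint batches of size $m$.

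**Step 2: pilot adjustment.** Regard Gaussian variables as vectors, with covariance as the inner product. Let $H$ be the orthogonal complement of the pilot variables in the span of $W$ and $M$. Let $Z_j$ be the projection of $M_j$ onto $H$.

Multiply the training data by a matrix with $N_0-J_1$ orthonormal rows that are orthogonal to the pilot columns and depend only on them. Do the same for the evaluation data, leaving $N_1=N-N_0-J_1$ rows. Variables in $H$ are independent of the pilot variables. By rotational invariance, the new rows therefore correspond to independent standard Gaussian vectors $g\in H$, and the entry of a variable with projection $x$ is $\langle x,g\rangle$. Form $2k$ disjoint groups of $n$ training rows.

**Step 3: two independent runs.** Each run has its own $k$ groups and $k$ batches. Its $i$th group $(g_h)$ and $i$th batch $(\omega_h)$ define
$$
(\widehat\Psi_i x)(j)=\frac1n\sum_{h=1}^n\langle Z_j,g_h\rangle\langle x,g_h\rangle,\qquad
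\widehat\Phi_i z=\sum_{h=1}^m t_h\,z(\omega_h)Z_{\omega_h}.
$$
Here $x\in H$, $z$ is a function on the pool, and the $t_h$ are fresh independent uniform variables on $[0,2]$.

For each coordinate $W_a$, let $w$ be its projection onto $H$. Start from $z_0=0$, $p_0=0$ and $p_{-1}=-w$. For $i=1,\dots,k$, put
$$
u_i=z_{i-1}+\widehat\Psi_i(2p_{i-1}-p_{i-2}),\qquad
z_i=\tau_i\tanh(u_i/\tau_i),\qquad
p_i=p_{i-1}+w-\widehat\Phi_i z_i. \tag{4}
$$
The output is $p_k/k$, denoted by $r_a$ in the first run and $r'_a$ in the second. Each $p_i$ is a known linear combination of $w$ and the sampled $Z_j$, and $z_i(j)$ is needed only for $j\in\mathcal A$. Thus (4) is computable from the data in polynomial time.

**Step 4: cross-product.** Let $\widehat\Gamma_{aa'}$ be the average of $\langle r_a,g\rangle\langle r'_{a'},g\rangle$ over the evaluation rows.

Define $\mathcal T(G)$ by projecting $G$ onto the convex set of symmetric matrices with entries in $[-2,2]$ and $G_{xx}\succeq(\rho/2)\mathrm{Id}$, and then computing $G_{xx}^{-1}G_{xy}$. This map is bounded and Lipschitz. With $\widehat\Sigma_W$ the second-moment matrix of $W$ over all $N$ subjects, return
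$$
\widehat{NDE}=\mathcal T(\widehat\Gamma),\qquad \widehat{NIE}=\mathcal T(\widehat\Sigma_W)-\mathcal T(\widehat\Gamma).
$$

A single run may be a noisy estimate of $e_a$, but its mean is very accurate. The shrinkage spreads its noise over many directions, so that the errors of two independent runs are almost orthogonal.

## 4. Results

### 4.1 The minimax rate

**Theorem 1.** *Let $R\ge1$ and let $J$ be large.*

*(a) If $J\le\min(N,P)$, the estimator has risk, uniformly over $\mathcal C_q(P,R)$, at most*
$$
C\min\Big\{1,\ \frac1{\sqrt N}+\frac{R^2}{J\log J}+\frac{J^{(1+\delta)/2}}{N_0}\Big\}.
$$

*(b) If $P\ge\delta J\log J$, then for every $N$,*
$$
\mathcal R_q\ge c\min\Big\{1,\ \frac1{\sqrt N}+\frac{R^2}{J\log J}\Big\}.
$$
*This bound holds for either natural effect alone, and with $K=1$.*

*In particular, if $P\ge\delta J\log J$ and $J\le N^{1-\delta}$, taking $N_0=\lfloor N/2\rfloor$ gives*
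$$
\mathcal R_q\asymp\min\Big\{1,\ \frac1{\sqrt N}+\frac{R^2}{J\log J}\Big\}.
$$

**Unknown selection probabilities.** Part (a) also holds when the panel consists of $J$ independent draws from an arbitrary unknown distribution $\mu$. The weights are then defined by $\mathbb E[W_a|M]=\sum_j\mu_jb_{ja}M_j$, and (3) is read in $L^q(\mu)$. The conversion in Step 1 is skipped, so the estimator uses neither $\mu$ nor $P$. Selection may thus favor variables related to the exposure or outcome. We give the proof in this generality.

**Corollary 1 (Oracle inference).** *Let $N\to\infty$, with $J\le N^{1-\delta}$, $K=o(N)$ and $R^2\sqrt N=o(J\log J)$. Take $N_0=\lfloor N/\log N\rfloor$. Then both estimates differ by $o_p(N^{-1/2})$ from the least-squares estimates that would be obtained if $S$ were observed.*

Conversely, if $P\ge\delta J\log J$ and $R^2\sqrt N/(J\log J)\to\infty$, part (b) excludes the root-$N$ rate.

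**Corollary 2 (Reach of a panel).** *Let $R^2=P$, $J\le\min(N,P)$ and $J\to\infty$. Then $\mathcal R_q\to0$ if and only if $P=o(J\log J)$.*

Corollary 2 follows from (a), and from (b) applied along subsequences.

For comparison, imposing exact recoverability on the panel replaces $\Gamma$ in (2) by $\Gamma_{\mathcal A}=\operatorname{Var}(W|M_{\mathcal A})$. Call the resulting estimand $NDE_{\mathcal A}$.

**Proposition 1.** *Let $P\ge4J$. Then*
$$
\sup_{\mathcal C_q(P,R)}\mathbb E\|NDE_{\mathcal A}-NDE\|\asymp\min\{1,R^2/J\}.
$$
*If (3) is assumed only with $q=2$, then $\mathcal R_2\ge c\min\{1,R^2/J\}$.*

The logarithmic gain is therefore available for every $q>2$ and impossible for $q=2$.

### 4.2 Proof of the upper bound

Since $\mathcal T$ is bounded, we may assume $R^2\le J\log J$. Then $v\le C\log J$. The constant $c_0\le1$ will be chosen so that $D^k\le J^{\delta/8}$. For large $J$, the definitions give
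$$
m\le n,\qquad \gamma:=m/n^2\le v^2\tau_0^2,\qquad v\le\sqrt m\,\tau_0,\qquad \tau_k\le vJ^{-\delta/8}\le1,\qquad N_1\ge N/4. \tag{5}
$$
Give the pool the measure $\nu=m\mu$, with norms $\|\cdot\|_s$. Define $\Phi:L^2(\nu)\to H$ by
$$
\Phi z=\int z(j)Z_j\,d\nu(j),\qquad\text{so that}\qquad(\Phi^*x)(j)=\langle Z_j,x\rangle .
$$
Given the pilot, $\mathbb E\widehat\Phi_i=\Phi$ and $\mathbb E\widehat\Psi_i=\Phi^*$. We use three lemmas, proved in the appendices.

**Lemma 1.** *With probability at least $1-J^{-2}$, the pilot satisfies $\|\Phi\|\le1$.*

The exceptional event contributes at most $CJ^{-2}$ to the risk. From now on we condition on a pilot with $\|\Phi\|\le1$. Fix a coordinate and a run, denote expectations by bars, and put $\alpha_i=\mathbb E\|z_i\|_4^4$.

**Lemma 2.** *Suppose $m\le n$ and all $\tau_i\le1$. There is an absolute constant $C_1\ge1$, independent of the thresholds, such that*
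$$
\mathbb E\|u_i-\bar u_i\|_4^4\le\sum_{l<i}C_1^{\,i-l}\alpha_l+C_1^{\,i}\gamma,\qquad
\|\operatorname{Cov}(p_k)\|_{HS}^2\le C_1^{\,k}\big(\max_l\alpha_l+\gamma\big).
$$

**Lemma 3.** *Let $U$ have a finite fourth moment, let $\zeta=\tau\tanh(U/\tau)$, and let $|\beta|\le\tau/8$. For an absolute constant $C_2$,*
$$
\tau^2\,\mathbb E[U-\zeta]\,(\mathbb E\zeta-\beta)\ \ge\ \tfrac1{30}\,\mathbb E\zeta^4-C_2\big(\mathbb E(U-\mathbb EU)^4+\beta^4\big).
$$

Choose $D\ge8$ such that $C_2\sum_{r\ge1}(C_1/D^2)^r\le1/60$. Then set $c_0=1/(4\log(C_1D^2))$, so that $(C_1D^2)^k\le J^{\delta/4}$.

**Truncating the weights.** Write $e$ for $e_a$. We have $w=e+\Phi z^\circ$, where $z^\circ=b_{\cdot a}/m$ and $\Phi^*e=0$. We may take $q$ finite, since the classes are nested. By (3), $\|z^\circ\|_2\le v$ and $\|z^\circ\|_q^q\le m^{1-q/2}v^q$. With $z^\star=z^\circ\mathbf 1\{|z^\circ|\le\tau_0\}$,
$$
\|z^\circ-z^\star\|_2^2\le\tau_0^{2-q}\|z^\circ\|_q^q\le v^2(J^{\delta/2}/m)^{q/2-1}\le v^2/k^2 .
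$$
Consequently
$$
w=e+\Phi z^\star+f,\qquad |z^\star|\le\tau_0,\qquad\|z^\star\|_2\le v,\qquad\|f\|\le v/k .
$$

**An energy inequality for the means.** Put $x_i=\bar z_i-z^\star$, $y_i=\bar p_i-ie$ and $d_i=\bar u_i-\bar z_i$. Each random operator in (4) is independent of its argument. Taking expectations gives
$$
y_i-y_{i-1}=f-\Phi x_i ,
$$
which also holds for $i=0$ by the initialization. Therefore $2y_{i-1}-y_{i-2}=y_i+\Phi(x_i-x_{i-1})$. With $Q=\mathrm{Id}-\Phi^*\Phi\succeq0$, the first equation of (4) becomes
$$
Q(x_i-x_{i-1})+d_i=\Phi^*y_i .
$$
Its inner product with $x_i$ is
$$
\langle Q(x_i-x_{i-1}),x_i\rangle+\langle y_i-y_{i-1},y_i\rangle+\langle d_i,x_i\rangle=\langle y_i,f\rangle .
$$
The first two terms are at least half the increments of $\langle Qx_i,x_i\rangle$ and $\|y_i\|^2$. Since $x_0=-z^\star$ and $y_0=0$, summing up to any $j\le k$ yields
$$
\tfrac12\|y_j\|^2+\sum_{i\le j}\langle d_i,x_i\rangle\le\tfrac12v^2+v\max_{1\le i\le k}\|y_i\|. \tag{6}
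$$

**Absorbing the shrinkage bias.** Apply Lemma 3 at each index of the pool, with $U=u_i$, $\tau=\tau_i$ and $\beta=z^\star$, and integrate against $\nu$. By Lemma 2 and $\|z^\star\|_4^4\le v^2\tau_0^2$,
$$
\sum_{i\le j}\langle d_i,x_i\rangle
\ge\sum_{i\le j}\frac1{\tau_i^2}\Big(\frac{\alpha_i}{30}-C_2\sum_{l<i}C_1^{\,i-l}\alpha_l-C_2C_1^{\,i}\gamma-C_2v^2\tau_0^2\Big)
\ge\frac1{60}\sum_{i\le j}\frac{\alpha_i}{\tau_i^2}-Cv^2 .
$$
The last step uses $\tau_i=D^{i-l}\tau_l$, the choice of $D$, and $\gamma\le v^2\tau_0^2$. Insert this into (6), first at the index maximizing $\|y_j\|$ and then at $j=k$. We obtain
$$
\|y_k\|\le Cv,\qquad \alpha_i\le Cv^2\tau_i^2\quad(i\le k). \tag{7}
$$
Lemma 2 now gives
$$
\|\operatorname{Cov}(p_k)\|_{HS}^2\le C(C_1D^2)^kv^4J^{-\delta/2}\le Cv^4. \tag{8}
$$

**Combining the two runs.** Write $r_a=e_a+\xi$ and $r'_{a'}=e_{a'}+\xi'$, and put $\eta=v^2/k^2$. The vectors $\xi,\xi'$ are independent. They lie in the span of the $Z_j$, so they are orthogonal to $e_a$ and $e_{a'}$. By (7) and (8),
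$$
\|\mathbb E\,\xi\otimes\xi\|_{HS}\le k^{-2}\big(\|y_k\|^2+\|\operatorname{Cov}(p_k)\|_{HS}\big)\le C\eta .
$$
The same holds for $\xi'$, and hence
$$
\mathbb E\langle\xi,\xi'\rangle^2=\operatorname{tr}\big(\mathbb E[\xi\otimes\xi]\,\mathbb E[\xi'\otimes\xi']\big)\le C\eta^2. \tag{9}
$$
We also need a crude bound on $\xi=\Phi z^\circ-k^{-1}\sum_i\widehat\Phi_iz_i$. We have $\mathbb E\|\widehat\Phi_iz_i\|^2\le3\,\mathbb E\|z_i\|_2^2\le3\sqrt{m\alpha_i}$. Thus (5) and (7) give
$$
\mathbb E\|\xi\|^2\le C\sqrt m\,v\tau_k\le C\sqrt N\,\eta. \tag{10}
$$

**Evaluation.** Let $\widehat\Gamma^e$ be the second-moment matrix of the residual vector $e$ on the evaluation rows. Given both runs, $\widehat\Gamma_{aa'}-\widehat\Gamma^e_{aa'}$ has mean $\langle\xi,\xi'\rangle$. Its standard deviation is at most $CN^{-1/2}(\|\xi\|+\|\xi'\|+\|\xi\|\|\xi'\|)$. By (9) and (10),
$$
\mathbb E\|\widehat\Gamma-\widehat\Gamma^e\|\le C\big(\eta+N^{-1/4}\eta^{1/2}\big),\qquad
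\eta\le C\Big(\frac{R^2}{J\log J}+\frac{J^{(1+\delta)/2}}{N_0}\Big). \tag{11}
$$
Both $\widehat\Gamma^e$ and $\widehat\Sigma_W$ have expected error at most $CN^{-1/2}$. Since $\mathcal T$ is Lipschitz, Theorem 1(a) follows from (2). ∎

**Proof of Corollary 1.** Here $\eta=o(N^{-1/2})$, so (11) gives $\widehat\Gamma-\widehat\Gamma^e=o_p(N^{-1/2})$.

Let $E$ be the matrix of the $N$ subjects' values of $e$. Then $\widehat\Gamma^e=E^T\Pi E/N_1$, where $\Pi$ is a projection of rank $N_1$ independent of $E$. Each entry of $\widehat\Gamma^e-E^TE/N$ has mean zero and variance at most
$$
2\|\Pi/N_1-\mathrm{Id}/N\|_{HS}^2=2(1/N_1-1/N)=o(1/N).
$$
Because $\mathbb E[W|S]=\mathbb E[W|M]$, the residual covariance from regressing $W$ on an observed $S$ has the same form, with rank at least $N-K$. It too is within $o_p(N^{-1/2})$ of $E^TE/N$. With probability tending to one, $\mathcal T$ maps this matrix and $\widehat\Sigma_W$ to the least-squares direct and total effects. Their difference is the least-squares indirect effect. ∎

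### 4.3 Proof of the lower bounds

It suffices to take $I=L=1$, since independent coordinates can be appended.

**Cluster models.** Partition the pool into clusters. All variables in cluster $s$ equal $\chi_s$, where the $\chi_s$ are independent standard normals. Let $X$ and $Y$ be uncorrelated with unit variances. Set $\operatorname{Cov}(X,\chi_s)=\operatorname{Cov}(Y,\chi_s)=\lambda$ for *active* clusters and zero for *inert* ones.

Put $S=\lambda\sum_{\text{active}}\chi_s$ and suppose $\theta:=\operatorname{Var}(S)\le1/4$. Then
$$
\mathbb E[W|M]=[S,S],\qquad
\Gamma=\begin{pmatrix}1-\theta&-\theta\\-\theta&1-\theta\end{pmatrix},\qquad
NIE=-NDE=\frac{\theta}{1-\theta}. \tag{12}
$$
Since $M\perp W\mid S$, successive Gaussian regressions put this model in the form (1), with $K=1$ and $S$ recoverable from the pool. On an active cluster of size $h$ we can take $b_{ja}=\lambda P/h$. By (12), a gap in $\theta$ gives at least the same gap in each natural effect.

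**The sampling term.** Let the whole pool be one active cluster, and compare $\lambda=1/4$ with $\lambda=1/4+c/\sqrt N$. The data are $N$ draws from a well-conditioned trivariate normal law, so the Kullback–Leibler divergence is $O(c^2)$. Le Cam's two-point inequality gives a lower bound of order $N^{-1/2}$.

**Two laws for the cluster sizes.** Set
$$
h=\max\Big\{1,\Big\lfloor\frac P{J\log J}\Big\rfloor\Big\},\qquad\pi=\frac{2J}P,\qquad
\ell=\Big\lfloor\frac{\delta\log J}{360}\Big\rfloor,\qquad A=\lceil1000/\delta\rceil .
$$
Then $\delta J\log J\le P/h\le2J\log J$ and $h\pi\le2/(\delta\log J)$. Also $A\ell\ge2\log J$ for large $J$.

On the nodes $\{0,2,3,5\}\cup\{1,4,\dots,\ell^2\}$, let $c_x$ be proportional to $\prod_{x'\ne x}(x-x')^{-1}$, with coefficient one at $x=0$. These divided-difference weights annihilate polynomials of degree at most $\ell+2$. For $1\le i\le\ell$,
$$
\prod_{0\le j\le\ell,\ j\ne i}|i^2-j^2|=\frac{(\ell-i)!\,(\ell+i)!}2\ge\frac{\ell!^2}2,
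\qquad\text{so}\qquad
|c_{i^2}|\le\frac{60}{|(i^2-2)(i^2-3)(i^2-5)|}.
$$
For $x\in\{2,3,5\}$, $|c_x|$ is bounded because $\prod_{j\ge1}|1-x/j^2|>0$. Hence $\sum_x(1+x)^2|c_x|\le C$.

Let $F(y)=(\sum_xc_xy^x)^A$. Then $F(0)=1$ and $F(1)=F'(1)=0$. The weight $(1+x)^2$ is submultiplicative, so the coefficients of $F$ have weighted absolute sum at most $B:=C^A$. Write them as $\Lambda(\mu_+-\mu_-)$, where $\mu_\pm$ are probability laws with disjoint supports and $1\le\Lambda\le B$. These laws have a common mean $\bar x$ and second moments at most $B$, while
$$
\mu_+(0)\ge1/B,\qquad\mu_-(0)=0. \tag{13}
$$

**The sampled sizes are indistinguishable.** Draw $x$ from $\mu_\pm$, and then a count from $\mathrm{Bin}(hx,\pi)$. The two generating functions differ by $F(\exp\psi)/\Lambda$, where $\psi=h\log(1+\pi(s-1))$.

On the circle $|s|=2$ we have $|\psi|\le6h\pi\le1/(30\ell)$. The vanishing moments and $r!\ge(r/3)^r$ give
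$$
\Big|\sum_xc_x\exp(x\psi)\Big|\le C\sum_{r>\ell}\frac{(\ell/30)^r}{r!}\le C\,10^{-\ell}\le\exp(-\ell).
$$
Thus $|F(\exp\psi)|\le J^{-2}$ on this circle. By Cauchy's coefficient estimate, the two count laws are within $J^{-2}$ in total variation.

**Two priors.** Let $T=\lfloor P/(4Bh)\rfloor\asymp J\log J$. Draw $x_1,\dots,x_T$ independently from $\mu_+$, or independently from $\mu_-$. Create an active cluster of size $hx_s$ for each $x_s>0$. Put the remaining variables in one inert cluster, and permute all labels at random.

By Chebyshev's inequality, $h\sum_sx_s\le P/2$ with probability $1-o(1)$. We condition on this event, which changes each prior by $o(1)$ in total variation.

Take $\lambda=\min\{Rh/P,(4T)^{-1/2}\}$. All resulting models belong to $\mathcal C_\infty(P,R)$. Under $\mu_-$ we have $\theta=\lambda^2T$. Under $\mu_+$, (13) gives $\theta\le\lambda^2T(1-1/(2B))$ with probability $1-o(1)$. The gap is
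$$
\frac{\lambda^2T}{2B}\ge c\min\Big\{1,\frac{R^2}{J\log J}\Big\}. \tag{14}
$$

Now include each variable independently with probability $\pi$. With probability $1-o(1)$ this gives at least $J$ variables, from which a uniform panel can be extracted. It is thus enough to treat this larger experiment. Given the numbers sampled from each cluster, the labels and data have the same law under both priors, for every $N$.

The vectors of active counts differ in total variation by at most $TJ^{-2}+o(1)=o(1)$. Given the sizes, the inert count is independent of them, with law $\mathrm{Bin}(P-h\sum_sx_s,\pi)$. Adding one trial to such a binomial changes it in total variation by $\pi$ times its largest atom, which is at most $C\pi/\sqrt J$. Replacing the inert count by an independent $\mathrm{Bin}(P-\lfloor hT\bar x\rfloor,\pi)$ therefore costs at most
$$
C\pi\big(h\sqrt{TB}+1\big)/\sqrt J=O\big((\log J)^{-1/2}\big).
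$$
This replacement law is the same for both priors, so the two laws of the data are $o(1)$ apart. An estimator whose risk is a sufficiently small multiple of (14) would distinguish them, by Markov's inequality. This proves Theorem 1(b). ∎

Exact duplicates are not essential for large pools. If $h\ge4B$, replace $M_j$ by $(\chi_s+\varepsilon_j)/\sqrt2$, with independent standard normal $\varepsilon_j$, and divide $\lambda$ by $\sqrt2$. Then $\theta=\lambda^2\sum_shx_s/(1+hx_s)$, and the gap in (14) keeps its order.

**Proof of Proposition 1.** The upper bound is Maurey's sampling argument (Pisier, 1981). The matrix $\Gamma_{\mathcal A}-\Gamma$ is positive semidefinite. Its $a$th diagonal entry is at most the variance of
$$
P^{-1}\sum_{j}b_{ja}M_j-J^{-1}\sum_{j\in\mathcal A}b_{ja}M_j .
$$
The average of this variance over $\mathcal A$ is at most $R^2/J$. Now apply $\mathcal T$.

For the lower bounds, put $h=\lfloor P/(4J)\rfloor$. First take $4J$ active clusters of size $h$, with $\lambda=\min\{Rh/P,(16J)^{-1/2}\}$. A panel meets at most a quarter of them. By (12), its bias is at least $3\theta/4\ge c\min\{1,R^2/J\}$.

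For $q=2$, take a single active cluster of size $h$, with $\lambda=\min\{R\sqrt{h/P},1/2\}$. This satisfies (3). With probability at least $3/4$ the panel misses the cluster, and then $\lambda$ cannot be distinguished from $\lambda/2$. The gap in $\theta$ is $3\lambda^2/4\ge c\min\{1,R^2/J\}$. ∎

## 5. Conclusion

For sampled panels, the order $1/J$ error behind exact recoverability is not the limit of what the data allow. Under arbitrary noise correlation it can be reduced by a factor of order $\log J$, and for large pools no method can reduce it further. The same rate determines when root-$N$ inference is possible and how large an unmeasured system can be accounted for.

These results concern linear-Gaussian models and require a randomly selected panel and a known bound $R$. The constant $c_0$ is small, so the estimator establishes the optimal rate without implying a gain at current panel sizes. We have not determined the exact rate when $P=o(J\log J)$, or when $J$ is comparable to or larger than $N$. Categorical exposures and censored outcomes also remain to be treated.

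## References

Albert, J. M., Geng, C., and Nelson, S. (2016). Causal mediation analysis with a latent mediator. *Biometrical Journal* 58, 535–548.

Altonji, J. G., Elder, T. E., and Taber, C. R. (2005). Selection on observed and unobserved variables: assessing the effectiveness of Catholic schools. *Journal of Political Economy* 113, 151–184.

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74, 1133–1150.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision* 40, 120–145.

Chén, O. Y., Crainiceanu, C., Ogburn, E. L., Caffo, B. S., Wager, T. D., and Lindquist, M. A. (2018). High-dimensional multivariate mediation with application to neuroimaging data. *Biostatistics* 19, 121–136.

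Derkach, A., Pfeiffer, R. M., Chen, T.-H., and Sampson, J. N. (2019). High dimensional mediation analysis with latent variables. *Biometrics* 75, 745–756.

Diegert, P., Masten, M. A., and Poirier, A. (2026). An axiomatic approach to comparing sensitivity parameters. arXiv:2504.21106.

Gonçalves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. *Journal of Econometrics* 182, 156–173.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 45–63.

Guttman, L. (1953). Image theory for the structure of quantitative variates. *Psychometrika* 18, 277–296.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Lahiry, S., Mukherjee, R., and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.

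Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113, 13283–13288.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Poux-Médard, G., Kamary, K., De Castro, Y., and Viallon, V. (2026). LaMe: a joint latent mediation framework for high-dimensional systems. arXiv:2611.18180.

Rudi, A., Canas, G. D., and Rosasco, L. (2013). On the sample complexity of subspace learning. *Advances in Neural Information Processing Systems* 26.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proceedings of STOC*, 685–694.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

Yadav, H., Bo, S., Ghassami, A., and Mukherjee, D. (2026). Causal mediation analysis with high-dimensional surrogates: identification, estimation and inference under latent factor models. arXiv:2611.03167.

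## Appendix A. The pilot adjustment (Lemma 1)

Bounds of this kind are known in subspace learning (Rudi et al., 2013). We include a short proof.

Let $\Sigma_i=\sum_j\mu_jZ_j^{(i)}\otimes Z_j^{(i)}$, where $Z_j^{(i)}$ is the residual of $M_j$ after $i$ pilot draws. Then $\operatorname{tr}\Sigma_i\le1$ and $\Phi\Phi^*=m\Sigma_{J_1}$. If the next draw has residual $Z$, then $\Sigma_{i+1}=\Pi\Sigma_i\Pi$, where $\Pi$ projects onto $Z^\perp$.

Let $s=\lceil3\log J\rceil$. Jensen's inequality, applied in an eigenbasis of this compression, and $\|Z\|\le1$ give
$$
\operatorname{tr}\Sigma_{i+1}^{s+1}\le\operatorname{tr}(\Pi\Sigma_i^{s+1})\le\operatorname{tr}\Sigma_i^{s+1}-\langle Z,\Sigma_i^{s+1}Z\rangle .
$$
The last term has conditional mean $\operatorname{tr}\Sigma_i^{s+2}$. Put $a_i=\mathbb E\operatorname{tr}\Sigma_i^{s+1}$. Jensen's inequality with the eigenvalues as weights yields $a_{i+1}\le a_i-a_i^{1+1/s}$.

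Thus $a_i^{-1/s}$ increases by at least $1/s$ at each step, and $a_i\le(s/i)^s$. For large $J$ we have $sm/J_1\le1/3$, so Markov's inequality gives
$$
\mathbb P(\|\Phi\|>1)\le m^{s+1}(s/J_1)^s\le m\,3^{-s}\le J^{-2}.\qquad∎
$$

## Appendix B. Fluctuations of a run (Lemma 2)

All constants here are absolute. Recall that $\|Z_j\|\le1$, $\|w\|\le1$, $\|\Phi\|\le1$, and that $\nu$ has total mass $m\le n$.

**One step.** For fixed $x$ and $z$, the moment formulas for sums of independent variables give
$$
\mathbb E\|(\widehat\Psi_i-\Phi^*)x\|_4^4\le C\gamma\|x\|^4,\qquad\mathbb E\|\widehat\Psi_ix\|_2^4\le C\|x\|^4, \tag{15}
$$
$$
\mathbb E\|\widehat\Phi_iz\|^2\le3\|z\|_2^2,\qquad\mathbb E\|\widehat\Phi_iz\|^4\le C(\|z\|_2^4+\|z\|_4^4). \tag{16}
$$
The second bound in (15) uses $\|\cdot\|_2^4\le m\|\cdot\|_4^4$ and $m\gamma\le1$. Since $|z_i|\le\min(|u_i|,1)$, induction gives $\mathbb E\|p_i\|^4+\mathbb E\|z_i\|_2^4\le C^i$. In particular, $\tilde p_i:=2p_{i-1}-p_{i-2}$ satisfies $\mathbb E\|\tilde p_i\|^4\le C^i$.

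**Martingale decomposition.** Reveal the randomness in half-steps. Group $l$ determines $u_l$, and then batch $l$, with its multipliers, determines $p_l$.

Consider two copies of (4) that start from different states and use the same subsequent randomness. By (15), (16) and the fact that $\tanh$ is 1-Lipschitz, their mean squared distance grows by at most a constant factor per half-step.

Fix $i\ge l$ and the past. The conditional expectation of $p_i$ after either half-step of step $l$ is then a function $V$ of the new quantity, $u_l\in L^2(\nu)$ or $p_l\in H$, whose derivative satisfies
$$
\|\dot V\|\le C^{\,i-l+1}.
$$
Differentiation under the expectation is valid because the spaces are finite-dimensional and the pathwise derivatives are bounded by polynomials in the Gaussian rows. The vector $p_i-\bar p_i$ is the sum of the $2i$ martingale increments $\Delta=V-\mathbb E[V|\text{past}]$.

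**A Poincaré inequality for each half-step.** Given the past, let $F$ be a $C^1$ function of the new quantity with finite variance. We claim that
$$
\operatorname{Var}F\le2\,\mathbb E|\nabla F|^2, \tag{17}
$$
where the gradient is in the rows $g_h$ for a group, and in the multipliers $t_h$ for a batch.

For a group, this is the Gaussian Poincaré inequality. For a batch, $F|_{t_h=0}$ does not depend on $(\omega_h,t_h)$. The Efron–Stein inequality therefore gives
$$
\operatorname{Var}F\le\sum_h\mathbb E(F-F|_{t_h=0})^2\le\sum_h\mathbb E\Big[t_h\int_0^2(\partial_{t_h}F)^2\,dt\Big]=2\,\mathbb E|\nabla F|^2 .
$$
See Boucheron et al. (2013, Chapter 3) for both inequalities. If $F$ is centered with a finite fourth moment, applying (17) to $F$ and $F^2$ gives
$$
\mathbb EF^4\le8\,\mathbb E[F^2|\nabla F|^2]+4\,\mathbb E|\nabla F|^4,\qquad\text{hence}\qquad\mathbb EF^4\le72\,\mathbb E|\nabla F|^4. \tag{18}
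$$

**The gradients.** For $F=\langle x,\Delta\rangle$, the chain rule gives $|\nabla F|^2\le\langle x,Gx\rangle$, where $G=\dot VG_0\dot V^*$ does not depend on $x$.

For batch $l$, we have $G_0=\sum_hz_l(\omega_h)^2Z_{\omega_h}\otimes Z_{\omega_h}$. Separating diagonal and off-diagonal terms,
$$
\mathbb E\|G_0\|_{HS}^2\le\alpha_l+\mathbb E\iint z_l(j)^2z_l(j')^2\langle Z_j,Z_{j'}\rangle^2\,d\nu\,d\nu\le2\alpha_l .
$$
Here we used $2z^2z'^2\le z^4+z'^4$ and $\int\langle Z_j,Z_{j'}\rangle^2d\nu(j')=\|\Phi^*Z_j\|_2^2\le1$.

For group $l$, we have $u_l=z_{l-1}+n^{-1}\sum_h\langle\tilde p_l,g_h\rangle\Phi^*g_h$, so we can take
$$
G_0=\frac2{n^2}\sum_h\Big(\|\tilde p_l\|^2\,\Phi^*g_h\otimes\Phi^*g_h+\langle\tilde p_l,g_h\rangle^2\,\Phi^*\Phi\Big).
$$
Since $\|\Phi^*\Phi\|_{HS}^2\le\operatorname{tr}\Phi^*\Phi\le m$,
$$
\mathbb E\Big\|\frac1n\sum_h\Phi^*g_h\otimes\Phi^*g_h\Big\|_{HS}^2\le m+\frac{3m^2}n\le4m .
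$$
It follows that $\mathbb E\|G_0\|_{HS}^2\le C^l\gamma$.

Thus $\mathbb E\|G\|_{HS}^2$ is at most $C^{\,i-l+1}\alpha_l$ for a batch, and at most $C^i\gamma$ for a group.

**Summing the increments.** By (17), $\operatorname{Cov}(\Delta)\preceq2\,\mathbb EG$. The increments are uncorrelated, so
$$
\|\operatorname{Cov}(p_k)\|_{HS}\le2\sum\big(\mathbb E\|G\|_{HS}^2\big)^{1/2},
$$
where the sum runs over the $2k$ half-steps. This proves the second assertion.

By (18) with $x=Z_j$,
$$
\mathbb E\|\Phi^*\Delta\|_4^4\le72\,\mathbb E\int\langle Z_j,GZ_j\rangle^2d\nu\le72\,\mathbb E\operatorname{tr}(G\Phi\Phi^*G)\le72\,\mathbb E\|G\|_{HS}^2 .
$$
Apply this bound, (15) and Minkowski's inequality to
$$
u_i-\bar u_i=(z_{i-1}-\bar z_{i-1})+\Phi^*(\tilde p_i-\mathbb E\tilde p_i)+(\widehat\Psi_i-\Phi^*)\tilde p_i .
$$
We obtain
$$
\big(\mathbb E\|u_i-\bar u_i\|_4^4\big)^{1/4}\le\sum_{l<i}C^{\,i-l}\alpha_l^{1/4}+C^i\gamma^{1/4}.
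$$
Take fourth powers by Jensen's inequality, with weight $2^{l-i}$ on the $l$th term and $2^{-i}$ on the last. This proves the first assertion. ∎

## Appendix C. The shrinkage inequality (Lemma 3)

By scaling, take $\tau=1$. Put $\phi=\tanh$, $d(x)=x-\phi(x)$, $u=\mathbb EU$ and $\sigma^4=\mathbb E(U-u)^4$. By symmetry, assume $u\ge0$. Let $A$ be a large absolute constant.

**Small mean.** Suppose $u\le A(\sigma+|\beta|)$. Then $\mathbb EU^4\le C(\sigma^4+\beta^4)$. Since $|\phi(x)|\le|x|$ and $|d(x)|\le|x|^3$, both $\mathbb E\phi(U)^4$ and $|\mathbb Ed(U)\,(\mathbb E\phi(U)-\beta)|$ are at most $C(\sigma^4+\beta^4)$. The claim follows for $C_2$ large enough.

**Large mean.** Suppose $u>A(\sigma+|\beta|)$. We have $\phi(u)\ge\frac34\min(u,1)$ and $d(u)\ge c\min(u^3,u)$. For all real $x$,
$$
|\phi(u+x)-\phi(u)|\le C\phi(u)\frac{|x|}u,\qquad
|d(u+x)-d(u)|\le Cd(u)\Big(\frac{|x|}u+\frac{|x|^3}{u^3}\Big).
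$$
For $u\le1$, these follow from $\phi'\le1$ and $0\le d'(y)\le y^2$. For $u>1$, the second follows from $0\le d'\le1$. The first follows from $\phi'(u/2)\le C/u$ when $|x|\le u/2$, and from $|\phi|\le1$ otherwise.

Substitute $x=U-u$. For $A$ large enough, and because $|\beta|\le\min(u/A,1/8)$,
$$
\big(\mathbb E|\phi(U)-\phi(u)|^4\big)^{1/4}\le\frac{\phi(u)}4,\qquad\mathbb Ed(U)\ge\frac{d(u)}2,\qquad|\beta|\le\frac{\phi(u)}4 .
$$
Finally, $d(u)=\operatorname{artanh}\phi(u)-\phi(u)\ge\phi(u)^3/3$. Therefore
$$
\mathbb Ed(U)\,(\mathbb E\phi(U)-\beta)\ge\frac{d(u)\phi(u)}4\ge\frac{\phi(u)^4}{12}\ge\frac{(4/5)^4}{12}\,\mathbb E\phi(U)^4\ge\frac1{30}\,\mathbb E\phi(U)^4.\qquad∎
$$
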